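# Convergence to Stationarity of Gradient-Enhanced Bayesian Optimization with a Bounded Condition Number and No Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract** Gradient-enhanced Gaussian processes (GPs) are often used for local optimization by repeatedly evaluating the objective at a minimizer of the posterior mean. This optimizer has no safeguard, and the nugget that bounds the condition number of its covariance matrix appears to limit how deeply it can converge. In this paper it is proved that no trust region, line search, or exploration is required, and that the condition number need not limit the depth of convergence. The length scales are fixed, the constant mean is set by maximum likelihood, and all data are kept. For every $C^1$ objective on a compact convex set and every threshold $\kappa_{\max}>1$, a scalar nugget and a slowly contracting rescaling keep the condition number at most $\kappa_{\max}$, while the mean square of the projected gradient over the iterates tends to zero. Three further results hold if steepest descent never points out of the domain. For objectives in the kernel's native space, the rates of gradient descent and stochastic gradient descent are attained with dimension-free constants. For $C^2$ objectives with a single, nondegenerate, interior stationary point, the iterates converge without rescaling once $\kappa_{\max}$ exceeds a finite threshold. For $C^4$ objectives of that kind, a gradient-dependent nugget gives the order of the multivariate secant method, down to a level set by $\kappa_{\max}$.

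**Keywords** Gaussian process · Bayesian optimization · Condition number · Nugget · Global convergence

**Mathematics Subject Classification (2020)** 60G15 · 65K10 · 90C30

## 1 Introduction

Gaussian processes (GPs) that are conditioned on function values and gradients are popular surrogates for expensive objectives. The simplest optimizer built on them minimizes the posterior mean, evaluates the objective at the minimizer, and repeats. This rule is known as pure exploitation. A version of it is used to relax atomic structures [6], and it is the optimizer with which Marchildon and Zingg [9] pursue deep convergence.

As the iterates cluster, the covariance matrix becomes nearly singular. In [9] this is addressed by rescaling the data and adding a nugget, and in [10] by diagonal preconditioning. A nugget has a price, since accuracy and conditioning compete in kernel approximation [14]. With $n$ clustered points, a bound $\kappa_{\max}$ on the condition number requires a nugget of order $n/\kappa_{\max}$, so the regularization does not fade as data accumulate. The baseline optimizer in [9] stalls near an optimality of $10^{-5}$ when $\kappa_{\max}=10^{10}$. Rescaling gained four orders of magnitude in those experiments, but convergence was not proved for either method.

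The available theory concerns other algorithms. Without gradients, pure exploitation can fail to find even a local minimum [8]. The usual remedy is a trust region [2], which is also used in recent gradient-enhanced optimizers [11,16]. Other guarantees rely on exploration [4,15,18] or on additional samples that estimate a descent direction [20]. The kernel-based analyses typically assume that the objective is a sample of the GP or belongs to its native space. For the Gaussian kernel the native space contains no nonzero polynomial [12], and thus excludes the Rosenbrock function used in [9]. We are not aware of a convergence theorem for pure exploitation on general objectives, or with a bounded condition number.

The aim of this paper is to provide such a theorem using only a nugget and a rescaling. The surrogate is not shown to become accurate. Instead, we track how much better it fits the data than a constant does. A gradient evaluated at a stationary point of the surrogate barely increases this quantity, whereas persistently large gradients force it to grow. An argument of this type gives the mistake bound for the second-order perceptron [5], and related ideas underlie approachability [3] and defensive forecasting [17].

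The notation is given in Section 2, the optimizer in Section 3, and the basic inequalities in Section 4. Section 5 proves convergence of the mean square optimality for every $C^1$ objective and every $\kappa_{\max}>1$, with fixed length scales and a contracting rescaling. Sections 6 to 8 assume that steepest descent does not leave the domain. They provide explicit rates, convergence without rescaling for nondegenerate unimodal objectives, and superlinear convergence with a gradient-dependent nugget. Section 9 summarizes the method and its limitations. The longer proofs follow the references.

## 2 Notation

The parameter space $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior, and $|\cdot|$ is the Euclidean norm. A function is of class $C^q$ if it is the restriction of a $C^q$ function on $\mathbb R^d$. The objective $f$ is at least $C^1$, and $\Delta=\max_\Omega f-\min_\Omega f$. For a function $h$ and evaluation points $x_1,x_2,\ldots$ we write
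$$h_\nabla(x)=(h(x),\nabla h(x)),\qquad \operatorname{av}_n h=\frac1n\sum_{i=1}^n h(x_i).$$

Let $\mathcal T(x)$ be the tangent cone of $\Omega$ at $x$. A point $x$ is *stationary* for $h$ if $\nabla h(x)\cdot v\ge0$ for all $v\in\mathcal T(x)$. The *projected gradient* $p(x)$ is defined by letting $-p(x)$ be the projection of $-\nabla f(x)$ onto $\mathcal T(x)$. The *optimality* $|p(x)|$ vanishes exactly at the stationary points of $f$. Since $\mathcal T(x)$ is a closed convex cone,
$$p\cdot\nabla f=|p|^2,\qquad\text{and}\qquad p(x)\cdot\nabla h(x)\le0\quad\text{if $x$ is stationary for $h$}.\tag{1}$$

In the interior of $\Omega$ we have $p=\nabla f$. We call $f$ *confined* if this also holds on the boundary, i.e. if steepest descent never points out of $\Omega$. For example, the Rosenbrock function $a(y-x^2)^2+(1-x)^2$ with $a>0$ is confined on $[-2,2]\times[-4,4]$.

The letters $c$ and $C$ denote positive constants that may change from line to line.

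## 3 Gaussian process and optimizer

### 3.1 Kernel

We consider kernels
$$k(x,y)=\int\cos\big(\zeta\cdot(x-y)\big)\,\hat k(\zeta)\,d\zeta,\qquad \int\zeta\zeta^T\hat k(\zeta)\,d\zeta\preceq\mathsf I,$$
where $\hat k$ is an even probability density that is bounded away from zero on compact sets. The matrix inequality is a choice of units. For the Gaussian kernel $e^{-\sum_i\theta_i(x^{(i)}-y^{(i)})^2}$ it reads $\theta_i\le\frac12$.

The kernel has *order* $m$ if $\int|\zeta|^{2m}\hat k<\infty$. The Gaussian and rational quadratic kernels have every order, and the Matérn $\frac52$ kernel has order 2. The native space of $k$ is $H$, with norm $\|\cdot\|$.

**Lemma 1** *(a) For $h\in H$ we have $|h_\nabla(x)|\le\|h\|$. If $k$ has order $m$, the derivatives of $h$ up to order $m$ are continuous and bounded by $C\|h\|$.*

*(b) Let $f\in C^q$, let $\mathcal Z\subset\Omega$ be finite, and let $\delta>0$. There is a smooth $g\in H$ such that $f-g$ and its derivatives up to order $q$ are at most $\delta$ in magnitude on $\Omega$ and vanish on $\mathcal Z$.*

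*Proof* The space $H$ consists of the real functions $h(x)=\int e^{i\zeta\cdot x}a(\zeta)\hat k(\zeta)\,d\zeta$ with $\|h\|^2=\int|a|^2\hat k<\infty$ (see [19]). The Gram matrix of the functionals in $h_\nabla(x)$ is $\operatorname{diag}(1,\int\zeta\zeta^T\hat k)\preceq\mathsf I$, which gives the first claim. The second follows from the Cauchy–Schwarz inequality.

For (b), $H$ contains the real Schwartz functions with compactly supported Fourier transform. These are dense in the Schwartz space, so they approximate $f$ in $C^q(\Omega)$. Their derivatives up to order $q$ on $\mathcal Z$ form a dense subspace of a finite-dimensional space, and hence all of it. A fixed linear right inverse then supplies a small correction that removes the errors on $\mathcal Z$. ∎

### 3.2 Surrogate

The data at $x_i$ are $f(x_i)$ and a vector $y_i$. Except in Section 6, $y_i=p(x_i)$. Let $\mathsf K_\nabla$ be the gradient-enhanced covariance matrix of $n$ points. Lemma 1(a) gives $\lambda_{\max}(\mathsf K_\nabla)\le n$.

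As in [9], the data may be rescaled isotropically. The points and length scales are multiplied by $\tau\in(0,1]$ and the gradients are divided by $\tau$. The covariance matrix becomes $\mathsf P\mathsf K_\nabla\mathsf P$ with $\mathsf P=\operatorname{diag}(\mathsf I_n,\tau^{-1}\mathsf I_{nd})$. We add the scalar nugget $\eta/\tau^2$, which gives
$$\kappa\big(\mathsf P\mathsf K_\nabla\mathsf P+\eta\tau^{-2}\mathsf I\big)\le1+\frac n\eta .\tag{2}$$
The condition number is therefore at most $\kappa_{\max}$, for any set of points, when
$$\eta\ge\lambda n,\qquad \lambda=\frac1{\kappa_{\max}-1}.$$
For $\tau=1$, the choice $\eta=\lambda n$ is the baseline nugget of [9].

Set $w=\tau^2$. The posterior mean is $\mu_n=\beta_n+h_n$, where $(\beta_n,h_n)\in\mathbb R\times H$ minimizes
$$\sum_{i=1}^n\Big[w\big(\beta+h(x_i)-f(x_i)\big)^2+|\nabla h(x_i)-y_i|^2\Big]+\eta\|h\|^2.\tag{3}$$
For fixed $\beta$ this is the usual variational form of the posterior mean. Its minimum over $h$ is a multiple of the quadratic form in the marginal likelihood, so $\beta_n$ is the maximum likelihood constant mean.

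### 3.3 Optimizer

The optimizer starts from any nonempty finite set of points in $\Omega$. Each subsequent point satisfies
$$x_{n+1}\ \text{is stationary for }\mu_n\text{ on }\Omega,\qquad \mu_n(x_{n+1})\le\min_{i\le n}\mu_n(x_i).\tag{4}$$
A global minimizer of $\mu_n$ satisfies Eq. (4). So does a stationary point reached by descent from the data point where $\mu_n$ is lowest.

## 4 The effect of the nugget on the fit

We eliminate $\beta$ from Eq. (3) with the identity
$$\sum_{i=1}^n\big(h(x_i)-\operatorname{av}_nh\big)^2=\sum_{i=2}^n\frac{i-1}{i}\big(h(x_i)-\operatorname{av}_{i-1}h\big)^2.$$
Define
$$J_ih=\Big(\sqrt{w(i-1)/i}\,\big(h(x_i)-\operatorname{av}_{i-1}h\big),\ \nabla h(x_i)\Big),\qquad Q_n(h)=\sum_{i=1}^n|J_ih|^2,$$
where the first entry of $J_1h$ is zero. Lemma 1(a) gives $|J_ih|^2\le5\|h\|^2$. Let $z_i$ be $J_if$ with $\nabla f(x_i)$ replaced by $y_i$. Then $h_n$ attains
$$V_n=\min_{h\in H}\ \sum_{i=1}^n|J_ih-z_i|^2+\eta\|h\|^2 .$$

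The best constant has misfit $S_n=\sum_{i\le n}|z_i|^2$. The gain of the surrogate over this constant is
$$\Phi_n=S_n-V_n=\max_{h\in H}\Big[2\sum_{i=1}^nz_i\cdot J_ih-Q_n(h)-\eta\|h\|^2\Big]=Q_n(h_n)+\eta\|h_n\|^2.\tag{5}$$
Taking $h=tg$ with $g\in H$ and $0\le t\le1$, and using $t^2\le t$, gives
$$\Phi_n\ge t\Big[2\sum_{i=1}^nz_i\cdot J_ig-Q_n(g)\Big]-t^2\eta\|g\|^2.\tag{6}$$
When $y_i=\nabla f(x_i)$, the bracket equals $Q_n(f)-Q_n(f-g)$.

The next lemma bounds the effect of one evaluation. Its first inequality is a form of the ridge regression identity of [21].

**Lemma 2** *Hold $\eta$ and $w$ fixed, let $\gamma=5/(5+\eta)$, and let $x_{n+1}$ satisfy Eq. (4). Set $\xi_{n+1}=y_{n+1}-p(x_{n+1})$ and*
$$D_n=\operatorname{av}_nh_n-h_n(x_{n+1}),\qquad b_n=\max\{0,\operatorname{av}_nf-f(x_{n+1})\},\qquad \pi_n=w\min\{b_n^2,\,2b_nD_n\}.$$
*Then $0\le D_n\le2\|h_n\|$, and*
$$V_{n+1}\ge V_n+(1-\gamma)\,|z_{n+1}-J_{n+1}h_n|^2,\tag{7}$$
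$$\Phi_{n+1}\le\Phi_n+\gamma|z_{n+1}|^2+(1-\gamma)\big(\pi_n+2\xi_{n+1}\cdot\nabla h_n(x_{n+1})\big).\tag{8}$$
*If $\xi_{n+1}=0$, then $|z_{n+1}-J_{n+1}h_n|\ge|p(x_{n+1})|$.*

*Proof* The bounds on $D_n$ follow from Eq. (4) and Lemma 1(a). Write $J=J_{n+1}$, $z=z_{n+1}$, and $r=z-Jh_n$. At $h=h_n+u$, the expression that defines $V_{n+1}$ equals
$$V_n+Q_n(u)+\eta\|u\|^2+|r-Ju|^2\ \ge\ V_n+\frac\eta5|Ju|^2+|r-Ju|^2\ \ge\ V_n+(1-\gamma)|r|^2.$$
This is Eq. (7). Subtracting it from $S_{n+1}=S_n+|z|^2$ gives
$$\Phi_{n+1}\le\Phi_n+\gamma|z|^2+(1-\gamma)\big(2z\cdot Jh_n-|Jh_n|^2\big).$$
The first entry contributes at most $w\frac n{n+1}(2b_nD_n-D_n^2)\le\pi_n$ to the last bracket. By Eq. (1), the gradient entries contribute at most $2\xi_{n+1}\cdot\nabla h_n(x_{n+1})$. Eq. (1) also gives $|p-\nabla h_n|\ge|p|$ at $x_{n+1}$, which is the last claim. ∎

With $h_0=0$ and $V_0=\Phi_0=\pi_0=0$, Eqs. (7) and (8) also hold for $n=0$ and any $x_1$.

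*Remark 1* Suppose that $f\in H$ is confined, there is one initial point, and $\eta=\lambda N$. Summing Eq. (7) and using $V_N\le\eta\|f\|^2$ gives
$$\frac1N\sum_{n=1}^N|\nabla f(x_n)|^2\le\Big(\frac5N+\frac1{\kappa_{\max}-1}\Big)\|f\|^2.$$
This standard argument stops at an optimality of order $\kappa_{\max}^{-1/2}$. The next three sections pass this level by combining Eq. (8) with Eq. (6) for small $t$.

## 5 Convergence for every threshold $\kappa_{\max}$

**Theorem 1** *Let $f\in C^1$ and $\kappa_{\max}>1$, and fix the kernel. At iteration $n$ use $\eta_n=\lambda n$ and a factor $\tau_n\in(0,1]$, where $\tau_n$ decreases to zero arbitrarily slowly. Then the condition number in Eq. (2) never exceeds $\kappa_{\max}$, and*
$$\lim_{n\to\infty}\frac1n\sum_{i=1}^n|p(x_i)|^2=0 .$$

*Proof* Let $\Phi_n$ be evaluated with $(\eta_n,w_n)$, and let $A=\Delta^2+\max_\Omega|\nabla f|^2$, so that $|z_i|^2\le A$. After the initial points, we pass from $\Phi_n$ to $\Phi_{n+1}$ in three moves.

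First, adding $x_{n+1}$ increases $\Phi$ by at most $5A/(\lambda n)+w_n\Delta^2$, by Eq. (8). Second, raising the nugget to $\eta_{n+1}$ does not increase $\Phi$, by Eq. (5).

Third, $w_n$ is lowered to $w_{n+1}$. For every $w\le1$ the maximizer in Eq. (5) satisfies $\|h\|^2\le S_{n+1}/\eta_{n+1}\le A/\lambda$. The maximized expression is affine in $w$, and on this ball its slope is at most $C(n+1)$ in magnitude. This move thus adds at most $C(n+1)(w_n-w_{n+1})$.

Summation by parts gives $\sum_{i\le n}(i+1)(w_i-w_{i+1})\le w_1+\sum_{i\le n}w_i$. Consequently,
$$\Phi_n\le C\Big(1+\ln n+\sum_{i=1}^nw_i\Big)=o(n).$$

Given $\delta>0$, use Lemma 1(b) to select $g\in H$ with $|\nabla(f-g)|\le\delta$ on $\Omega$. By Eq. (1),
$$z_i\cdot J_ig\ge|p(x_i)|^2-\delta\sqrt A-2w_n\Delta\|g\|.$$
For $t>0$, Eq. (5) with $h=tg$ gives $\Phi_n\ge2t\sum_iz_i\cdot J_ig-t^2(5+\lambda)n\|g\|^2$. Dividing by $2tn$, we obtain
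$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n|p(x_i)|^2\le\delta\sqrt A+\frac t2(5+\lambda)\|g\|^2.$$
Letting $t\to0$ and then $\delta\to0$ proves the theorem. ∎

For every tolerance, the fraction of iterates whose optimality exceeds it therefore tends to zero. If $f$ is convex, then $f(x)-\min_\Omega f\le|p(x)|\operatorname{diam}\Omega$, so the average objective value converges to the minimum.

## 6 Rates with exact and noisy gradients

We now fix a budget of $N$ evaluations. The function values are exact, but the gradients may be noisy:
$$y_i=\nabla f(x_i)+\xi_i,\qquad \mathbb E[\xi_i\mid x_1,\xi_1,\ldots,\xi_{i-1},x_i]=0,\qquad \mathbb E|\xi_i|^2\le\sigma^2.$$
The points are selected measurably from the available data.

**Theorem 2** *Let $f\in C^1$ be confined, let $\kappa_{\max}>1$, and fix the kernel. Start from one point, and use the constant values $\eta=\lambda N$ and $\tau\le N^{-1/2}$. Suppose that $g\in H$ and $\beta\in\mathbb R$ satisfy $\|g\|\le B$ and $|(f-\beta-g)_\nabla|\le\delta$ on $\Omega$, where $B>0$. Then the condition number is at most $\kappa_{\max}$ for all $n\le N$, and*
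$$\frac1N\sum_{n=1}^N\mathbb E|\nabla f(x_n)|^2\le2\delta^2+\frac{22B\sigma}{\sqrt N}+\frac{40B^2+2\Delta^2+5\kappa_{\max}(\delta^2+\sigma^2)}N.\tag{9}$$
*In particular, if $f\in H$ and $\sigma=0$, then for every $d$, $N$, and $\kappa_{\max}$,*
$$\sum_{n=1}^N|\nabla f(x_n)|^2\le48\|f\|^2.\tag{10}$$

*Proof* Let $s=\mathbb EQ_N(f)$, which is at least $\sum_n\mathbb E|\nabla f(x_n)|^2$, and let $P=\sum_{n<N}\mathbb E\pi_n$. The terms in Eqs. (6) and (8) that are linear in the noise have mean zero. For $n\le N$, Eq. (8) thus gives
$$\mathbb E\Phi_n\le Z:=\gamma(s+N\sigma^2)+(1-\gamma)P.$$
By Eq. (5), $\mathbb E\|h_n\|\le\sqrt{Z/\eta}$. Since $wN\le1$, $b_n\le\Delta$, and $D_n\le2\|h_n\|$, we have
$$P\le\min\big\{\Delta^2,\ 4\Delta\sqrt{Z/\eta}\big\}.\tag{11}$$
Furthermore, $Q_N(f-g)\le N\delta^2$, so Eq. (6) gives
$$Z\ge t(s-N\delta^2)-t^2\eta B^2,\qquad0\le t\le1.\tag{12}$$

Set $M=20+\sigma\sqrt N/B$. If $\eta\le M$, we use $t=1$ and $P\le\Delta^2$ to obtain
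$$s\le N\delta^2+\frac{5N}\eta(\delta^2+\sigma^2)+(\eta+5)B^2+\Delta^2.$$
Here $N/\eta<\kappa_{\max}$ and $(\eta+5)B^2\le25B^2+B\sigma\sqrt N$, so Eq. (9) holds.

If $\eta>M$, Eq. (11) gives $P\le Z/2+8\Delta^2/\eta$. Since $\gamma\le5/\eta$, it follows that $\eta Z\le10(s+N\sigma^2)+16\Delta^2$. Eq. (12) with $t=M/\eta$ now gives
$$\Big(1-\frac{10}M\Big)s\le N\delta^2+MB^2+\frac{10N\sigma^2+16\Delta^2}M\le N\delta^2+20B^2+11B\sigma\sqrt N+\Delta^2.$$
Since $M\ge20$, Eq. (9) holds again. Eq. (10) follows by taking $g=f$ and using $\Delta\le2\|f\|$. ∎

For $f\in H$, the rates $N^{-1}$ and $\sigma N^{-1/2}$ are those of gradient descent and stochastic gradient descent on smooth nonconvex functions [7]. Here there is no step size, and the optimizer does not need to know $B$, $\delta$, or $\sigma$.

## 7 Convergence without rescaling

### 7.1 Unimodal objectives

For nondegenerate unimodal objectives the rescaling need not vanish, and the entire sequence of iterates converges.

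**Theorem 3** *Fix a kernel of order 2. Let $f\in C^2$ be confined and have exactly one stationary point $x^*$, which is interior and has a nonsingular Hessian. There is a constant $c_f>0$, depending only on $f$, $\Omega$, and $k$, with the following property. If $\eta_n=\lambda n$ and the constant factor $\tau\in(0,1]$ satisfies $\tau^2\le c_f(\kappa_{\max}-1)$, then*
$$\sum_{n=1}^\infty|x_n-x^*|^2<\infty,\qquad\sum_{n=1}^\infty\big(f(x_n)-f(x^*)\big)<\infty.$$
*In particular, $x_n\to x^*$ with $\tau=1$ whenever $\kappa_{\max}\ge1+1/c_f$.*

*Proof* See Section 11.1.

The threshold does not depend on the initial points or on the desired accuracy. The theorem applies to the Rosenbrock example of Section 2.

### 7.2 Consequence of fixing the mean

Theorem 3 relies on the constant mean being estimated. If it is fixed instead, the level $\kappa_{\max}^{-1/2}$ of Remark 1 can be a true barrier for the root mean square optimality.

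**Proposition 1** *Let $\Omega=[-1,1]$, $f(x)=1+x^2/2$, and $k(x,y)=e^{-(x-y)^2/2}$. Let $\kappa_{\max}\ge2$, $\tau=1$, and $\eta_n=\lambda n$. Fix $\beta=0$ in Eq. (3), and let $x_{n+1}$ be a global minimizer of $\mu_n$ on $\Omega$. Then, for any initial points,*
$$\liminf_{n\to\infty}\frac1n\sum_{i=1}^n|f'(x_i)|^2\ge\frac1{1024(\kappa_{\max}-1)}.$$

*Proof* See Section 11.2.

## 8 Superlinear convergence with a gradient-dependent nugget

The preceding rates are algebraic. Much faster convergence is obtained if points with small gradients are fitted more closely. We take $\tau=1$, select $\eta\in[0,1]$, and add
$$\eta^{(i)}=\eta+\min\{1,|\nabla f(x_i)|^4\}\tag{13}$$
to the $d+1$ diagonal entries of $\mathsf K_\nabla$ that belong to $x_i$. For $\eta>0$ the condition number is at most $1+(n+1)/\eta$. For $\eta=0$ it is not bounded, and the optimizer stops if it evaluates a stationary point.

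Let $\rho_d>1$ be the root of
$$\rho^{d+1}=\rho^d+1.$$
This is the order of the secant method in $d$ variables, whose classical analysis requires a nearby starting point and iterates in general position [13]. Neither is required here.

**Theorem 4** *Let $f\in C^4$ be confined and have $n_s<\infty$ stationary points, all interior and with nonsingular Hessians. Use Eq. (13). At each iteration select the kernel in any way, for example by maximum likelihood, from a fixed finite family of kernels of order 3. There is a constant $C$, depending only on $f$, $\Omega$, the family, and the number of initial points, such that $\sum_n|\nabla f(x_n)|^2\le C$ and the following statements hold.*

*(a) If $0<\epsilon\le\frac13$ and $\epsilon\ge\eta^{1/4}$, the number of iterates with $|\nabla f|\ge\epsilon$ is at most*
$$n_s\frac{\ln\ln(1/\epsilon)}{\ln\rho_d}+C.$$

*(b) If $\eta>0$, the number of iterates with $|\nabla f|\ge C\sqrt\eta$ is at most $C\ln\ln(3/\eta)$.*

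*(c) Suppose that $\eta=0$, the stationary values of $f$ are distinct, and the optimizer does not stop. Then $x_n$ converges to a stationary point. Moreover, $\min_{i\le n}|\nabla f(x_i)|\le\exp(-c\rho_d^{\,n})$ for large $n$, where $c>0$ depends on the run.*

*Proof* See Section 12.

## 9 Discussion

### 9.1 Steps for implementing the method

1. Select units so that the kernel satisfies the normalization of Section 3.1.
2. Select $\kappa_{\max}$, and then the nugget and rescaling:
   - for a general objective, $\eta_n=\lambda n$ and $\tau_n\downarrow0$ (Theorem 1);
   - for a fixed budget or noisy gradients, $\eta=\lambda N$ and $\tau=N^{-1/2}$ (Theorem 2);
   - for rapid convergence within $N\le\kappa_{\max}-2$ evaluations, Eq. (13) with $\eta=\lambda(N+1)$ (Theorem 4).
3. Fit the GP to all of the data, using projected gradients on the boundary and the maximum likelihood constant mean.
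4. Evaluate the objective at a point that satisfies Eq. (4), and return to step 3.

For $N=100$ and $\kappa_{\max}=10^{10}$, the second choice amounts to nuggets of about $10^{-6}$ on the function values and $10^{-8}$ on the gradients. With the third choice and $\kappa_{\max}$ large, $N=O(\ln\ln\kappa_{\max})$ evaluations reach an optimality of order $(N/\kappa_{\max})^{1/2}$.

### 9.2 Limitations

The analysis assumes exact arithmetic. For multimodal objectives it provides stationarity rather than minimality. Theorems 1 to 3 require fixed length scales, although in Theorems 1 and 3 these may be tuned during a finite initial phase. Below the level in Theorem 4(b), no rate faster than algebraic is proved with a bounded condition number.

The rescaling used here contracts the data. The rescaling in [9] expands clustered data and is not covered. We have also not determined whether Theorem 1 remains true with $\tau_n\equiv1$ for every objective.

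## 10 Conclusions

A bound on the condition number limits the accuracy of a gradient-enhanced surrogate, but it need not limit the accuracy of the optimizer that uses it. With fixed length scales, a scalar nugget, and a contracting rescaling, pure exploitation drives the mean square optimality to zero for every $C^1$ objective and every $\kappa_{\max}>1$. For confined objectives in the native space and exact gradients, the bound on the number of evaluations depends on neither $d$ nor $\kappa_{\max}$. Under the smoothness and nondegeneracy assumptions of Theorem 4, a change to the diagonal of the covariance matrix gives convergence from any starting point, with the secant order down to a level set by the nugget.

## References

1. Abbasi-Yadkori, Y., Pál, D., Szepesvári, C.: Improved algorithms for linear stochastic bandits. In: Advances in Neural Information Processing Systems 24 (2011)
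2. Alexandrov, N.M., Dennis, J.E., Lewis, R.M., Torczon, V.: A trust-region framework for managing the use of approximation models in optimization. Structural Optimization **15**, 16–23 (1998)
3. Blackwell, D.: An analog of the minimax theorem for vector payoffs. Pacific Journal of Mathematics **6**, 1–8 (1956)
4. Bull, A.D.: Convergence rates of efficient global optimization algorithms. Journal of Machine Learning Research **12**, 2879–2904 (2011)
5. Cesa-Bianchi, N., Conconi, A., Gentile, C.: A second-order perceptron algorithm. SIAM Journal on Computing **34**, 640–668 (2005)
6. Garijo del Río, E., Mortensen, J.J., Jacobsen, K.W.: Local Bayesian optimizer for atomic structures. Physical Review B **100**, 104103 (2019)
7. Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization **23**, 2341–2368 (2013)
8. Jones, D.R.: A taxonomy of global optimization methods based on response surfaces. Journal of Global Optimization **21**, 345–383 (2001)
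9. Marchildon, A.L., Zingg, D.W.: A non-intrusive solution to the ill-conditioning problem of the gradient-enhanced Gaussian covariance matrix for Gaussian processes. Journal of Scientific Computing **95** (2023)
10. Marchildon, A.L., Zingg, D.W.: A solution to the ill-conditioning of gradient-enhanced covariance matrices for Gaussian processes. International Journal for Numerical Methods in Engineering (2024)
11. Marchildon, A.L., Zingg, D.W.: Efficient gradient-enhanced Bayesian optimizer with comparisons to conjugate-gradient and quasi-Newton optimizers for unconstrained local optimization. arXiv:2504.09375 (2025)
12. Minh, H.Q.: Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. Constructive Approximation **32**, 307–338 (2010)
13. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press (1970)
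14. Schaback, R.: Error estimates and condition numbers for radial basis function interpolation. Advances in Computational Mathematics **3**, 251–264 (1995)
15. Shekhar, S., Javidi, T.: Significance of gradient information in Bayesian optimization. In: Artificial Intelligence and Statistics (2021)
16. Ullmann, S., Ehring, T., Herkert, R., Haasdonk, B.: A trust-region framework for optimization using Hermite kernel surrogate models. Preprint (2025)
17. Vovk, V., Takemura, A., Shafer, G.: Defensive forecasting. In: Artificial Intelligence and Statistics (2005)
18. Wang, J., Wang, H., Chiang, N.-Y., Mueller, J., Hartland, T., Petra, C.G.: On the cumulative regret of efficient global optimization. arXiv:2603.25311 (2026)
19. Wendland, H.: Scattered Data Approximation. Cambridge University Press (2005)
20. Wu, K., Kim, K., Garnett, R., Gardner, J.R.: The behavior and convergence of local Bayesian optimization. In: Advances in Neural Information Processing Systems 36 (2023)
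21. Zhdanov, F., Kalnishkan, Y.: An identity for kernel ridge regression. Theoretical Computer Science **473**, 157–178 (2013)

## 11 Proofs for Section 7

### 11.1 Proof of Theorem 3

Set $e_i=|x_i-x^*|$ and $T_n=\sum_{i\le n}e_i^2$. Unless indicated otherwise, $V_n$ and $\Phi_n$ are evaluated with $\eta_n$.

A minimizer of $f$ on $\Omega$ is stationary and thus equals $x^*$. Nondegeneracy and compactness provide $c_1,C_1>0$ such that
$$c_1e_i^2\le|\nabla f(x_i)|^2\le C_1e_i^2,\qquad0\le f(x_i)-f(x^*)\le C_1e_i^2.$$
Hence $c_1T_n\le S_n\le CT_n$ and $b_n\le C_1T_n/n$, and it suffices to prove that $T_n$ is bounded.

Lemma 1(b) with $q=2$ and $\mathcal Z=\{x^*\}$ provides $g\in H$ such that $|(f-g)_\nabla(x)|^2\le\frac14c_1|x-x^*|^2$ on $\Omega$. Therefore $Q_n(f-g)\le\frac14c_1T_n$.

**Step 1: a lower bound on $\Phi_n$.** For large $n$ we have $\gamma\le\frac12$. Since $V$ increases with the nugget, Lemma 2 gives $V_{n+1}\ge V_n+\frac12c_1e_{n+1}^2$. Consequently,
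$$\tfrac12c_1T_n-O(1)\le V_n\le\tfrac14c_1T_n+\eta_n\|g\|^2.$$
Thus $T_n\le C_2\eta_n$ for large $n$, where $C_2=1+4\|g\|^2/c_1$. Eq. (6) with $t=T_n/(C_2\eta_n)$ then gives $\Phi_n\ge\frac12tc_1T_n$. With $C_3=2C_2/c_1$ this reads
$$T_n^2\le C_3\eta_n\Phi_n\qquad\text{for large }n.\tag{14}$$
The constants $C_1$ and $C_3$ do not depend on $\lambda$, $w$, or the initial points.

**Step 2: sublinear growth of $T_n$.** Set $c_f=1/(2C_1^2C_3)$. The hypothesis is $w\lambda\le c_f$, so Eq. (14) gives
$$\pi_n\le wC_1^2\frac{T_n^2}{n^2}\le\frac{\Phi_n}{2n}.$$
From here on, constants may depend on the run. Since $\Phi$ decreases with the nugget, Eq. (8) gives $\Phi_{n+1}\le(1+\frac1{2n})\Phi_n+C/n$. Hence $\Phi_n=O(n^{1/2})$, and Eq. (14) gives $T_n=O(n^{3/4})$. Summation by parts then shows that
$$\sum_n\frac{\nu_n}n<\infty,\qquad\text{where }\nu_n=\frac{T_n}n+e_{n+1}^2.\tag{15}$$

**Step 3: the surrogate is nearly flat on the data.** We claim that $|\nabla h_n(x^*)|\le C\|h_n\|e_{n+1}$. If $x_{n+1}$ is interior, then $\nabla h_n(x_{n+1})=0$ and the Hessian of $h_n$ is bounded by $C\|h_n\|$. Otherwise $e_{n+1}\ge\operatorname{dist}(x^*,\partial\Omega)>0$, and the claim follows from Lemma 1(a).

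For $i\le n+1$, Taylor's theorem now gives
$$|\nabla h_n(x_i)|\le C\|h_n\|(e_i+e_{n+1}),\qquad|h_n(x_i)-h_n(x^*)|\le C\|h_n\|(e_i^2+e_{n+1}^2).$$
It follows that
$$D_n\le C\|h_n\|\nu_n,\qquad Q_n(h_n)\le Cn\|h_n\|^2\nu_n.\tag{16}$$

**Step 4: boundedness of $T_n$.** Let $\Psi_n=\eta_n\Phi_n$. Eqs. (5) and (14) give $\eta_n\|h_n\|\le\sqrt{\Psi_n}$ and $T_n\le C\sqrt{\Psi_n}$. By Eq. (16),
$$\eta_n\pi_n\le2\eta_nD_nb_n\le C\Psi_n\frac{\nu_n}n .$$
Multiplying Eq. (8) by $\eta_n$ therefore yields
$$\eta_n\Phi_{n+1}(\eta_n)\le\Big(1+C\frac{\nu_n}n\Big)\Psi_n+5|z_{n+1}|^2.\tag{17}$$

It remains to raise the nugget. Let $\mathcal A=\sum_{i\le n+1}J_i^*J_i$ and $v=\sum_{i\le n+1}J_i^*z_i$, with adjoints taken in $H$. Then $\Phi_{n+1}(\eta)=\langle v,(\mathcal A+\eta)^{-1}v\rangle$ and $h_{n+1}=(\mathcal A+\eta_{n+1})^{-1}v$. Since $\eta_{n+1}\le2\eta_n$, every $a\ge0$ satisfies
$$\frac{\eta_{n+1}}{a+\eta_{n+1}}-\frac{\eta_n}{a+\eta_n}=\frac{\lambda a}{(a+\eta_n)(a+\eta_{n+1})}\le\frac{2\lambda a}{(a+\eta_{n+1})^2}.$$
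Applying this to the eigenvalues of $\mathcal A$ and using Eq. (16) gives
$$\Psi_{n+1}-\eta_n\Phi_{n+1}(\eta_n)\le2\lambda Q_{n+1}(h_{n+1})\le C\Psi_{n+1}\frac{\nu_{n+1}}{n+1}.\tag{18}$$

For large $n$, Eqs. (17) and (18) combine to give $\Psi_{n+1}\le(1+\alpha_n)(\Psi_n+5|z_{n+1}|^2)$, where $\alpha_n\ge0$ is summable by Eq. (15). Hence $\Psi_n\le C(1+S_n)\le C(1+T_n)$. Eq. (14) now gives $T_n^2\le C(1+T_n)$, so $T_n$ is bounded. ∎

### 11.2 Proof of Proposition 1

Let $s_n=\frac1n\sum_{i\le n}x_i^2$, which is the average in the proposition, and note that $\lambda\le1$. Set
$$h^\circ(x)=\frac{e^{-x^2/2}}{1+\lambda},\qquad\lambda'=\frac\lambda{1+\lambda},\qquad u=h_n-h^\circ.$$
The reproducing property gives $\lambda\langle h^\circ,u\rangle=\lambda'u(0)$. Differentiating Eq. (3) at $h_n$ in the direction $u$ therefore gives
$$\frac1n\sum_i|u_\nabla(x_i)|^2+\lambda\|u\|^2=\frac1n\sum_i(f-h^\circ)_\nabla(x_i)\cdot u_\nabla(x_i)-\lambda'u(0).$$

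On $\Omega$ we have $(f-h^\circ)_\nabla(x)=(\lambda',0)+R(x)$ with $|R(x)|^2\le5x^2$. Using $R\cdot u_\nabla\le|u_\nabla|^2+\frac14|R|^2$ and $|u(x)-u(0)|\le|x|\,\|u\|$, we find
$$\lambda\|u\|^2\le\tfrac54s_n+\lambda\sqrt{s_n}\,\|u\|,\qquad\text{and hence}\qquad\|u\|^2\le\frac{4s_n}\lambda.$$

Suppose that $s_n\le\lambda/1024$, so that $\|u\|\le\frac1{16}$. For $|x|\le\frac12$ we then have
$$\mu_n(x)-\mu_n(1)\ge\tfrac12\big(e^{-1/8}-e^{-1/2}\big)-\tfrac18>0,$$
and thus $|x_{n+1}|>\frac12$.

After the initial points, the sequence $n(s_n-\lambda/1024)$ therefore increases whenever it is nonpositive. It never decreases by more than $1/1024$ in one step. It is thus bounded from below, and dividing by $n$ proves the proposition. ∎

## 12 Proofs for Section 8

### 12.1 Uniform bounds on the surrogates

For each of the $n_k$ kernels in the family, the surrogate $\mu_n=\beta_n+h_n$ attains
$$W_n=\min_{\beta,h}\ \|h\|^2+\sum_{i=1}^n\frac{|(\beta+h-f)_\nabla(x_i)|^2}{\eta^{(i)}}.$$
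Let $r_n=(f-\mu_n)_\nabla(x_{n+1})$. These quantities are defined for every kernel, whether or not it is selected.

**Lemma 3** *Under the assumptions of Theorem 4, the quantities $\sum_n|\nabla f(x_n)|^2$, $\sum_n|r_n|^2$, and $W_n$ are at most $C$ for every kernel in the family.*

*Proof* Perturb $\mu_n$ by $u=\beta+h$. Since $\eta^{(i)}\le2$, the expression that defines $W_{n+1}$ is at least
$$W_n+\|h\|^2+\tfrac12u(x_1)^2+\tfrac12|r_n-u_\nabla(x_{n+1})|^2.$$
Lemma 1(a) gives $|r_n|\le2\|h\|+|u(x_1)|+|r_n-u_\nabla(x_{n+1})|$. By the Cauchy–Schwarz inequality,
$$W_{n+1}\ge W_n+\tfrac18|r_n|^2.\tag{19}$$

Let $\mathcal Z$ be the set of stationary points. Nondegeneracy and compactness give $\operatorname{dist}(x,\mathcal Z)\le C\min\{1,|\nabla f(x)|\}$. Lemma 1(b) with $q=4$ provides $g\in H$ with $|(f-g)_\nabla(x)|\le C\delta\operatorname{dist}(x,\mathcal Z)^3$. For small $\delta$ we therefore have
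$$|(f-g)_\nabla|^2\le\frac1{16n_k}|\nabla f|^2\min\{1,|\nabla f|^4\}\quad\text{on }\Omega.$$
With $G_n=\sum_{i\le n}|\nabla f(x_i)|^2$, this gives $W_n\le\|g\|^2+G_n/(16n_k)$.

For the kernel selected at iteration $n$, Eq. (1) gives $|r_n|\ge|\nabla f(x_{n+1})|$. Summing Eq. (19) over the iterations and the kernels yields $G_n\le C+\frac12G_n$. Thus $G_n$ is bounded, and the other two bounds follow. ∎

### 12.2 Proof of Theorem 4

We count iterates through the growth of a determinant, a device familiar from linear bandits [1]. By Lemma 3, only a bounded number of iterates are farther than a fixed small distance $r_0<1$ from $\mathcal Z$. It thus suffices to count the iterates within $r_0$ of one stationary point $x^*$, excluding the initial points. In this ball $|\nabla f(x)|$ is comparable to $|x-x^*|$.

**A determinant inequality.** Take any $m$ of these iterates, and list them in the order of evaluation as $x^*+v_1,\ldots,x^*+v_m$, with $v_j\ne0$. Define
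$$e_j=|v_j|,\qquad t_j=\sqrt\eta+e_j^2,\qquad\phi_j=(1,v_j),\qquad\mathsf M_j=\mathsf I+\sum_{i\le j}\frac{\phi_i\phi_i^T}{t_i^2}.$$

Let $\mu$ be the surrogate that produced the $j$-th point. Let $u$ be the derivative of $f-\mu$ along the unit vector in the direction of $\nabla f(x^*+v_j)$. Eq. (1) gives $u(x^*+v_j)\ge ce_j$. Lemma 3 gives $|u(x^*+v_i)|\le Ct_i$ for $i<j$, and together with Lemma 1(a) it bounds the $C^2$ norm of $u$.

For small $r_0$, Taylor's theorem shows that $a=u_\nabla(x^*)$ satisfies
$$|a|\le C,\qquad a\cdot\phi_j\ge ce_j,\qquad|a\cdot\phi_i|\le Ct_i\quad(i<j).$$
Hence $a^T\mathsf M_{j-1}a\le Cm$, and the Cauchy–Schwarz inequality gives
$$\frac{\det\mathsf M_j}{\det\mathsf M_{j-1}}=1+\frac{\phi_j^T\mathsf M_{j-1}^{-1}\phi_j}{t_j^2}\ge\frac{e_j^2}{Cm\,t_j^2}.\tag{20}$$
The constant does not grow if $r_0$ is reduced.

**Part (a).** The iterates with $|\nabla f|\ge\epsilon$ are finite in number by Lemma 3, and they satisfy $e_j^2\le t_j\le Ce_j^2$. Let $\ell_1\le\ell_2\le\cdots$ be their values of $\ln(1/e_j)$ in increasing order. We apply Eq. (20) to the $m$ iterates that correspond to $\ell_1,\ldots,\ell_m$, where $m>d+1$, and obtain
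$$\det\mathsf M_m\ge(Cm)^{-m}\exp\Big(2\sum_{j=1}^m\ell_j\Big).$$

By the Cauchy–Binet formula, $\det\mathsf M_m$ is the sum of the Gram determinants of all sets of at most $d+1$ of the vectors $\phi_i/t_i$, where the empty set contributes one. In a nonempty set, subtract the vector $\phi_i$ with the smallest $e_i$ from the other $\phi_i$. Hadamard's inequality then bounds the Gram determinant by $Ce_{\min}^{-2}\prod_ie_i^{-2}$, where the minimum and the product are over the set. Therefore
$$\det\mathsf M_m\le Cm^{d+1}\exp\Big(2\ell_m+2\sum_{j=m-d}^m\ell_j\Big).$$
Comparing the two bounds gives
$$\ell_m\ge\sum_{j=1}^{m-d-1}\ell_j-C_4m^2.\tag{21}$$

We claim that $\ell_m\ge\rho_d^m+m^2$. Select $m_0>d+1$ such that
$$\sum_{j=1}^{m-d-1}j^2\ge(C_4+1)m^2+\rho_d^{d+1}\qquad\text{for all }m\ge m_0.$$
For $m<m_0$ the claim holds once $r_0$ is small enough, since $\ell_m\ge\ln(1/r_0)$. For $m\ge m_0$ it follows by induction from Eq. (21), because the equation for $\rho_d$ gives $\sum_{j=1}^{m-d-1}\rho_d^j=\rho_d^m-\rho_d^{d+1}$.

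Finally, $\ell_m\le\ln(C/\epsilon)$, so $m\le\ln\ln(1/\epsilon)/\ln\rho_d+C$. Summing over the $n_s$ stationary points proves (a).

**Part (b).** The iterates with $|\nabla f|\ge\eta^{1/4}$ are counted by part (a), or by Lemma 3 if $\eta^{1/4}>\frac13$. The others satisfy $\sqrt\eta\le t_j\le C\sqrt\eta$.

Suppose that $m=2d+2$ of them have $L\le e_j/\sqrt\eta\le L^2$ for some $L\ge1$. We have $\det\mathsf M_1\ge c/\eta$, and by Eq. (20) each later point multiplies the determinant by at least $cL^2$. Bounding $\det\mathsf M_m$ by the product of its diagonal entries gives
$$c\,\eta^{-1}L^{4d+2}\le\det\mathsf M_m\le C\eta^{-1}L^{4d}.$$
This is impossible for $L\ge L_0$, where $L_0\ge2$ is a constant. Each interval $[L,L^2]$ with $L\ge L_0$ thus contains at most $2d+1$ of the values $e_j/\sqrt\eta$. The range $[L_0,C\eta^{-1/4}]$ is covered by $C\ln\ln(3/\eta)$ such intervals, which proves (b).

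**Part (c).** Lemma 3 gives $\nabla f(x_n)\to0$ and $r_n\to0$. For $i\le n$ and $\eta=0$, Eq. (4) and the bound on $W_n$ give
$$f(x_{n+1})\le\mu_n(x_i)+|r_n|\le f(x_i)+C|\nabla f(x_i)|^2+|r_n|.$$
Taking the upper limit in $n$ and then the lower limit in $i$ shows that $f(x_n)$ converges. Every limit point of the iterates is stationary and has this limiting value. Since the stationary values are distinct, the iterates converge to a single point $x^*$.

All but finitely many iterates then lie within $r_0$ of $x^*$. The count in part (a) therefore holds with $n_s$ replaced by one and with a constant that depends on the run. Applying it with $\epsilon=\min_{i\le n}|\nabla f(x_i)|$ gives $\ln(1/\epsilon)\ge\rho_d^{\,n-C}$ for large $n$, which proves (c). ∎
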